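# Bottleneck Separation with Multilayer Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilayer mean-field networks of Ren, Zhou and Ge (2023) pass their input through a bottleneck of $D$ hidden features. One feature suffices to learn $\mathrm{ReLU}(1-\|x\|)$. We ask whether a scalar target ever needs more, and answer this for the sum of $k$ such functions, which $k$ features represent exactly. Among networks with a bounded product of Lipschitz constants, every feature counts: with $k-1$ features, inverse-polynomial accuracy requires exponential width, whatever layers follow the bottleneck. Some restriction is necessary, because every constant bottleneck can be simulated in $L^2$ by one ill-conditioned feature at polynomial cost. In the uniform norm, one feature is exponentially weak without this restriction, and we determine its cost up to logarithms in the exponent. As a consequence, infinite-width gradient flow from an i.i.d. initialization needs exponential time to fit the sum of two such functions uniformly, for every $D$.

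## 1 Introduction

Depth separation theorems show that a second hidden layer can save exponentially many neurons (Eldan & Shamir, 2016; Safran et al., 2019). Ren, Zhou and Ge (2023) made one such separation algorithmic. Their networks have wide layers joined by a linear bottleneck, whose dimension $D$ stays fixed as the widths grow. They train a network with $D=1$, and close by asking about targets that require a larger bottleneck.

It is not clear that such targets exist. The output is a scalar, so a single feature equal to the target would do, and the first layer is a universal approximator. Counting dimensions therefore gives no obstruction. Lower bounds for two-layer networks do not apply either, since an arbitrary nonlinear function follows the bottleneck. In this paper we ask: **does an additional hidden feature buy anything that width and depth cannot?**

We define the networks and summarize the answer below, and give formal statements in Section 2. Section 3 explains the main argument in an idealized case, and Section 4 makes it quantitative. Section 5 treats networks with a single feature.

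### 1.1 Networks with a Bottleneck

Let $\sigma$ be the ReLU. A *network with bottleneck $D$* is a function $f=g\circ F$, where
$$F(x)=\mathbb E_{(a,w,b)\sim\mu}\{a\,\sigma(w\cdot x+b)\},\qquad a\in\mathbb R^D, \tag{1}$$
and $g:\mathbb R^D\to\mathbb R$ is any Lipschitz function. We assume $\mathbb E\|a\|(\|w\|+|b|)<\infty$. We call $F$ the *first layer* and $g$ the *head*. The head stands for all later layers, so this class contains the networks of Ren et al. of every depth. We also allow biases. An empirical distribution $\mu$ gives a first layer of finite width.

Write $\|F\|_{\mathcal B}=\mathbb E\|a\|\|w\|$. The *norm* and the *condition number* of the network are
$$B=\mathrm{Lip}(g)\,\|F\|_{\mathcal B},\qquad K=\mathrm{Lip}(g)\,\mathrm{Lip}(F)\le B,$$
where $\mathrm{Lip}(F)$ is taken on the input domain. For example, an ordinary ReLU network whose second weight matrix has rank $D$ can be written with bottleneck $D$ and with $K$ at most the product of its spectral norms.

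### 1.2 Main Results and Techniques

Our target is
$$f_k(x)=\sum_{i=1}^k\sigma(1-\|x_i\|),\qquad x=(x_1,\dots,x_k)\in(\mathbb R^d)^k .$$

**Theorem 1.1 (Main result, informal).** *Fix $k\ge2$ and a polynomial bound on the condition number. With bottleneck $k-1$, approximating $f_k$ to some accuracy $1/\mathrm{poly}(d)$ requires $e^{\Omega(d)}$ first-layer neurons, for any weights and any head. With bottleneck $k$, every accuracy $\varepsilon$ is reached with $\mathrm{poly}(d,1/\varepsilon)$ neurons and $K=O(1)$.*

The table gives the norm needed for error $\varepsilon$ when $k$ is fixed. Lower bounds are capped at $e^{\Omega(d)}$, and $\tilde\Theta$ hides logarithms of $d$ and $1/\varepsilon$.

| | $D=1$ | $1<D<k$ | $D\ge k$ |
|---|---|---|---|
| $L^2$ error, $K=O(1)$ | $\ge\exp(\varepsilon^{-\Omega(1)})$ | $\ge\exp(\varepsilon^{-\Omega(1)})$ | $O(\sqrt d)$ |
| $L^2$ error, any $K$ | $\le\mathrm{poly}(d/\varepsilon)$ | $\le\mathrm{poly}(d/\varepsilon)$ | $O(\sqrt d)$ |
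| Uniform error, any $K$ | $\exp\tilde\Theta(1/\varepsilon)$ | $\le\exp O(\log^3(d/\varepsilon))$ | $O(\sqrt d)$ |

A standard way to prove a lower bound for a radial target is to average the network over rotations. This fails here, because averaging does not commute with the head. We instead average the squared *minors of the Jacobian* of $F$. Each such square is built from fewer than $2k$ neurons at a time, so its average varies slowly with the radii. On the other hand, fitting $f_k$ forces different minors to be small on different sides of the spheres $\|x_i\|=1$. Together these facts make all minors small, one order after another, until we reach the empty minor, which equals $1$.

### 1.3 Related Works

**Depth separation.** Most exponential lower bounds concern one hidden layer, which corresponds to a linear head (Eldan & Shamir, 2016; Daniely, 2017; Safran et al., 2019; 2025; Bortolotto et al., 2026; Zhu & Ren, 2026). Safran (2026) proves exponential bounds against deeper networks, for inputs at exponential radius or for exact computation. Our bounds hold at constant radius and inverse-polynomial accuracy, and allow any depth after the bottleneck. Rotation averaging and its link to polynomial approximation appear in Konovalov et al. (2008) and Wojtowytsch (2024).

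**Bottlenecks.** Lee et al. (2017) separate Barron functions from their compositions. Jacot (2023) studies a bottleneck rank at large depth, which is at most one for scalar targets. The closest lower bounds on a latent dimension concern set functions (Wagstaff et al., 2022; Zweig & Bruna, 2022). There the encoder is a sum over input blocks, whereas our neurons may mix the blocks freely. Lipschitz constraints on an encoder and a decoder also define the stable widths of Cohen et al. (2022). We know of no earlier separation between bottleneck dimensions for networks of the form (1) with a scalar target.

**Training.** Fu et al. (2025) learn targets with several nonlinear features by layerwise training. Degeneracies caused by i.i.d. initialization are known in other multilayer mean-field limits (Araújo et al., 2019; Nguyen & Pham, 2020). Our symmetry argument is of the same kind, and the new part is the time lower bound it leads to.

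**Borrowed tools.** The divergence structure of minors is classical in elasticity (Ball, 1977). Our simulation combines sampling (Barron, 1993) with digit packing, an idea going back to Kolmogorov (1957). The contrast between one and two features in the uniform norm parallels that between polynomials and rational functions (Newman, 1964; Beigel et al., 1995; Telgarsky, 2017).

## 2 Preliminaries

**Notations.** Norms of vectors are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_k,C_k$ depend only on $k$. Throughout, $k,d\ge2$.

**Target Function and Input Distribution.** The domain is $\Omega=\{x:\|x_i\|\le2\text{ for all }i\}$. Under the distribution $\mathcal D$, we have $x_i=r_i\theta_i$, with $r_i$ uniform on $[0,2]$, $\theta_i$ uniform on $\mathbb S^{d-1}$, and all of these independent. The loss is $\mathcal L=\frac12\mathbb E_{\mathcal D}(f-f_k)^2$.

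For $u$ uniform on the sphere, $\mathbb E\sigma(u\cdot x_i)=\varsigma_d\|x_i\|$ with $\varsigma_d=\Theta(d^{-1/2})$. Hence the features $F_i=\|x_i\|$ represent $f_k$ exactly, with $K=\sqrt k$ and $B=O(k^{3/2}\sqrt d)$. By standard concentration, sampling $\mathrm{poly}(k,d,1/\varepsilon)$ directions gives features within a factor $1\pm\varepsilon/(2k)$ of $\|x_i\|$. These features are sublinear, hence $2$-Lipschitz. This proves the positive half of Theorem 1.1.

**Approximation Results.**

**Theorem 2.1 (Hierarchy).** *Let $D<k$, $K\ge1$, $B\ge2$ and $kKB\le e^{cd/k}$. Every network with bottleneck $D$, condition number at most $K$ and norm at most $B$ satisfies*
$$\mathcal L\ \ge\ (kK)^{-Ck^2}(\log B)^{-(k+2)} .$$
*If the first layer has $m$ neurons, the same holds with $B=8kKm$ and no assumption on the norm.*

**Theorem 2.2 (Collapse).** *Let $f$ be any network with bottleneck $D$ and norm at most $B$, and let $\nu$ be any distribution on $\{\|x\|\le R\}$. For $0<\varepsilon\le BR$, put $N=\lceil16DB^2R^2/\varepsilon^2\rceil$. There is a three-layer ReLU network $\tilde f$ with bottleneck $1$, hidden widths $2DN$ and $(2N+1)^D$, and norm at most $B(2N+1)^{D+4}$, such that $\|f-\tilde f\|_{L^2(\nu)}\le\varepsilon$.*

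In particular, one feature approximates $f_k$ with size and norm $(kd/\varepsilon)^{O(k)}$. So the polynomial decay in $K$ in Theorem 2.1 cannot be avoided.

**Theorem 2.3 (Uniform error).**

*(a) Let $16\le B\le e^{cd}$. Every network with bottleneck $1$ and norm at most $B$ satisfies*
$$\sup_\Omega|f-f_k|\ge \frac{c}{\log B\,\log\log B}.$$

*(b) Uniform error $\varepsilon\le1/2$ is attained with bottleneck $1$, the identity head and norm $d^{O(k/\varepsilon)}$. It is also attained with bottleneck $2$ and norm $\exp O(k\log^3(kd/\varepsilon))$.*

Thus, for fixed $k$ and $\varepsilon\ge1/d$, an arbitrary head on one feature does no better than a two-layer network, up to logarithms in the exponent.

**Training Algorithm and Training Results.** We use mean-field gradient flow on $\mathcal L$, as in Ren et al. No clipping is needed, since $\mathcal D$ has bounded support. The *full network* has first layer (1) and head $g(z)=\mathbb E_{\mu_2}\{a_2\sigma(w_2\cdot z+b_2)\}$. A *gradient flow* means a solution obeying the energy inequality: the mean squared speeds of the neurons, summed over both layers and integrated in time, are at most $\mathcal L(0)$.

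The *grouped network* uses one copy of the learner of Ren et al. for each block:
$$f(x)=\sum_{i=1}^k\sigma(w_iF_i(x_i)+b_i),\qquad F_i(x_i)=\mathbb E_{v\sim\mu_{1,i}}\{\|v\|\sigma(v\cdot x_i)\}.$$
We initialize it with $w_i=0$, $b_i=1/4$, and $\mu_{1,i}$ uniform on the sphere of radius $\varsigma_d^{-1/2}$.

**Theorem 2.4 (Training time).**

*(a) The flow of the grouped network has a solution with $\sup_\Omega|f-f_k|\le C_ke^{-c_kT}$ at every time $T$.*

*Now consider the full network. Let $M\ge4$ bound the sum of the initial loss and the initial second moments of both layers. Put $B_T=M^2(1+T)^2$ and suppose $kB_T\le e^{cd/k}$.*

*(b) If $D<k$, every gradient flow, at any width, has $\mathcal L(T)\ge(kB_T)^{-Ck^2}$.*

*(c) Let $D$ be arbitrary. Suppose both initial distributions are invariant under permutations of the $D$ hidden coordinates, and the flow is unique. Then the bound in (b) holds, and $\sup_\Omega|f-f_k|\ge c/(\log B_T\log\log B_T)$ at time $T$.*

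The invariance in (c) holds at infinite width when the entries of each weight matrix are i.i.d. For $k=2$ and $M=\mathrm{poly}(d)$, reaching uniform error $c/(d\log d)$ then takes time $e^{\Omega(d)}$. The grouped network needs time $O(\log d)$.

## 3 Sphere Averages and the Idealized Argument

The dimension enters our lower bounds through one lemma, proved in Appendix A.

**Lemma 3.1.** *Let $j,n\ge1$ and $j+2n+3\le d$. Let $q$ be a Borel function on $\{\|x\|\le e^{1/16}\}\subset\mathbb R^d$ with $|q|\le1$ that depends on at most $j$ linear forms of $x$. Then, on $|t|\le1/16$, the function $t\mapsto\mathbb E_\theta\,q(e^t\theta)$ is within $2^{j+1-n}$ of its Taylor polynomial of degree $n-1$ at $0$.*

By linearity, a mixture of such functions with total weight $W$ satisfies the same bound multiplied by $W$. Its sphere average therefore behaves like a polynomial of degree about $j+\log W$.

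We now fix the setting of Theorem 2.1. Pad $F$ with zeros so that $D=k-1$. Rescale $F$ and $g$ so that $\mathrm{Lip}(F)\le1$, $\mathrm{Lip}(g)\le K$ and $\|F\|_{\mathcal B}\le B$. For $t\in[-\frac12,\frac12]^k$ and $\theta=(\theta_1,\dots,\theta_k)$, define
$$x(t,\theta)=(e^{t_i}\theta_i)_{i\le k},\qquad \Psi(t)=\tfrac12F(x(t,\theta)),\qquad \Delta(t)=(f-f_k)(x(t,\theta)).$$
We suppress the dependence on $\theta$. The map $\Psi$ is $1$-Lipschitz.

On the region $O_i=\{t_i\le0,\ t_l\ge0\text{ for }l\ne i\}$, the target equals $1-e^{t_i}\in[0,\frac12]$. Let $\gamma(z)=\log(1-\bar g(2z))$, where $\bar g$ is $g$ clipped to $[0,\frac12]$. Then $\gamma$ is $4K$-Lipschitz and
$$|\gamma(\Psi(t))-t_i|\le2|\Delta(t)|\qquad\text{on }O_i. \tag{2}$$
For $I\subset[D]$ and $J\subset[k]$ with $|I|=|J|$, let $M_{I,J}=\det(\partial_l\Psi_s)_{s\in I,\,l\in J}$. We have $|M_{I,J}|\le1$ almost everywhere, and $M_{\emptyset,\emptyset}=1$.

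The following heuristic guides the proof. Pretend that $\Delta=0$ and that the chain rule applies to $\gamma\circ\Psi$. By (2), on $O_i$ the $i$-th basis vector lies in the row space of the Jacobian of $\Psi$. If all minors of order $j+1$ vanish, then on $O_i$ so does every minor of order $j$ that omits column $i$. Lemma 3.1 says that $\mathbb E_\theta M_{I,J}^2$ is almost constant near $t=0$, so these minors almost vanish in a whole neighborhood of $0$. Since $j\le D<k$, every minor omits some column. We can therefore descend from $j=D$ to $j=0$, which is a contradiction.

## 4 Making the Argument Quantitative

A small error in function values does not control derivatives. We therefore mollify the minors, using a different scale for each order.

Fix a smooth even probability density $\phi$ supported in $[-1,1]$ with $\int|\phi'|\le2$. In any dimension, write $\phi_\tau(y)=\prod_l\tau^{-1}\phi(y_l/\tau)$, so that $\int|\partial_l\phi_\tau|\le2/\tau$. Set
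$$A^\tau_{I,J}=M_{I,J}*\phi_\tau,\qquad H=4kK,\qquad n=\lceil3k\log_2(BH)\rceil,\qquad \lambda_0=\frac{H^{-2k}}{160kn}.$$
The hypothesis of Theorem 2.1 gives $3n\le d$. Fix $0<\lambda\le\lambda_0$ and let $Q=[-\lambda,\lambda]^k$. We write $\|\cdot\|_\theta$ for the $L^2$ norm over $\theta$. The next two lemmas are proved in Appendix A.

### 4.1 Step 1: The Minors Cannot Locate the Spheres

**Lemma 4.1.** *For all $I,J$, all $\tau\le1/16$ and all $t,t'\in Q$,*
$$\|A^\tau_{I,J}(t)\|_\theta\le\|A^\tau_{I,J}(t')\|_\theta+H^{-k}.$$

### 4.2 Step 2: Descending in the Order of the Minor

**Lemma 4.2.** *Let $i\notin J$ and $0<\tau'\le\tau$, and suppose $t_0+[-\tau,\tau]^k\subset O_i\cap Q$. For every $\theta$, the following holds at $t_0$:*
$$|A^\tau_{I,J}|\le2\,\|\nabla\phi_\tau\|*|\Delta|+H^3\sqrt{\tau'/\tau}+4K\sum_{s\in[D]\setminus I}\phi_\tau*\big|A^{\tau'}_{I\cup\{s\},J\cup\{i\}}\big| .$$

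Combining the two steps gives a local form of the main theorem.

**Lemma 4.3 (Main lemma).** *Let $\mathcal E^2$ be the average of $\|\Delta(t)\|_\theta^2$ over $Q$. Then $\mathcal E\ge\lambda H^{-4k^2}$.*

*Proof of Lemma 4.3.* Let $\tau_j=\frac\lambda4H^{-2(k+3)j}$ and
$$\omega_j=\max_{|I|=|J|=j}\ \sup_{t\in Q}\|A^{\tau_j}_{I,J}(t)\|_\theta\quad(j<k),\qquad\omega_k=0.$$
Note that $\omega_0=1$. Given $|I|=|J|=j<k$, choose $i\notin J$. Let $Q_i$ be the cube on which $-t_i$ and all other $t_l$ lie in $[\lambda/4,3\lambda/4]$. It has volume $4^{-k}|Q|$, and Lemma 4.2 applies at each of its points with $(\tau,\tau')=(\tau_j,\tau_{j+1})$.

Take $\|\cdot\|_\theta$ in that lemma, use Minkowski's inequality, and average over $Q_i$. The three terms contribute at most
$$2\cdot\frac{2k}{\tau_j}\cdot4^k\mathcal E\le \frac{H^{k+1}\mathcal E}{\tau_{k-1}},\qquad H^{-k},\qquad H\omega_{j+1}.$$
So $\|A^{\tau_j}_{I,J}\|_\theta$ is at most their sum at some point of $Q_i$. Lemma 4.1 extends the bound to all of $Q$:
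$$\omega_j\le2H^{-k}+H^{k+1}\mathcal E/\tau_{k-1}+H\omega_{j+1}.$$
Iterating and using $H\ge8$, we obtain
$$1\le2H^{k-1}\big(2H^{-k}+H^{k+1}\mathcal E/\tau_{k-1}\big)\le\tfrac12+2H^{2k}\mathcal E/\tau_{k-1}.$$
Hence $\mathcal E\ge\lambda H^{-(2k^2+6k-4)}\ge\lambda H^{-4k^2}$. ∎

*Proof of Theorem 2.1.* Under $\mathcal D$, each $\log r_i$ has density at least $1/4$ on $[-\lambda_0,\lambda_0]$. Lemma 4.3 gives $2\mathcal L\ge(\lambda_0/2)^k\lambda_0^2H^{-8k^2}$. Since $n\le Ck\log B\log H$, the first claim follows.

Now let $F$ have $m$ neurons, again with $\mathrm{Lip}(F)\le1$ and $\mathrm{Lip}(g)\le K$. Using $\sigma(-z)=\sigma(z)-z$, write $F$ on $\Omega$ as an affine map plus at most $m$ terms $a\,\sigma(u\cdot x+b)$. Here $\|u\|=1$, and the hyperplanes are distinct and meet the interior of $\Omega$.

The Jacobian jumps by $au^\top$ across a generic point of such a hyperplane, so $\|a\|\le2$. The affine part then has operator norm at most $1+2m$, and each of its coordinates is a difference of two ReLUs. This representation has $\|F\|_{\mathcal B}\le2m+2D(1+2m)\le8km$. ∎

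**Remark (Constant accuracy for Gaussian inputs).** Take $x\sim\mathcal N(0,I_{kd})$ and the target $\sum_i\sigma(\sqrt d-\|x_i\|)$, with $\mathrm{Lip}(F)$ measured on $\sqrt d\,\Omega$. Dividing inputs and outputs by $\sqrt d$ preserves $K$ and $B$. The density of $\sqrt d\log(\|x_i\|/\sqrt d)$ is bounded below on $[-1,1]$. So Lemma 4.3 with $\lambda=d^{-1/2}$ gives loss at least $c^kH^{-8k^2}$ whenever $d^{-1/2}\le\lambda_0$. For fixed $k$ and $K$, a small constant loss therefore requires width $e^{\Omega(\sqrt d)}$.

## 5 Networks with a Single Feature

Theorem 2.2 holds because the first layer can round each neuron separately. The features then become integers, and one scalar can store them as digits. The rounding fails only on thin slabs, which have small probability. Appendix B gives the details.

A uniform approximation cannot ignore these slabs. A single feature must then order the inputs as the target does.

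**Lemma 5.1.** *Let $D=1$, $\mathrm{Lip}(g)\le1$ and $\sup_\Omega|f-f_k|\le\eta/3$. After possibly replacing $F$ by $-F$, for all $x,y\in\Omega$,*
$$f_k(x)\ge f_k(y)+\eta\quad\Longrightarrow\quad F(x)\ge F(y)+\eta/3 .$$

This property does not involve the head, and it survives averaging over rotations. The averaged feature thus inherits the kink of the target. Its slope may vary by a factor of $3B$ from one level to another, so we need a polynomial inequality that tolerates exponential growth.

**Lemma 5.2.** *Let $n\ge3$ and $0<\eta\le1/128$. Suppose a real polynomial $p$ of degree at most $n$ satisfies $p(0)=0$, $p(-4\eta)\ge1/2$, and*
$$|p(t)|\le5\big(1+\sigma(-t)/\eta\big)e^{n\sigma(-t)}\qquad(|t|\le1/16).$$
*Then $\eta\,n\log n\ge c_1$ for an absolute constant $c_1>0$.*

Appendix C proves both lemmas and Theorem 2.3. The lower bounds in Theorem 2.4 follow because gradient flow increases the norm only polynomially in time (Appendix D).

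## 6 Conclusion

For well-conditioned networks, a missing feature costs exponential width, and later layers cannot make up for it. Poor conditioning can replace missing features in $L^2$, but it cannot rescue a single feature in the uniform norm.

Several gaps remain. The exponents of $K$ in Theorems 2.1 and 2.2 do not match. We do not know whether some other target gives an exponential uniform separation above $D=2$ without a bound on $K$. Our positive training result is at infinite width and is given the block structure. Theorem 2.4(c) does not cover a finite random sample of neurons, whose fluctuations might break the symmetry and find the missing features.

## A The Hierarchy

We use two classical facts.

- **Bernstein's inequality.** If $\deg p\le n$ and $|p|\le W$ on $[-\rho,\rho]$, then $|p'(t)|\le nW/\sqrt{\rho^2-t^2}$ for $|t|<\rho$.
- **The cofactor identity.** Each row of the cofactor matrix of the Jacobian of a smooth map $\mathbb R^j\to\mathbb R^j$ is divergence free (Evans, 2010, Section 8.1).

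*Proof of Lemma 3.1.* The function $q$ depends only on the projection onto a subspace of dimension $j'\in\{j,j+1\}$, which we choose so that $\beta=(d-j')/2$ is an integer. Note that $\beta\ge n+1$.

The projection of $\theta$ is $e^{-Z}v$, where $v$ is uniform on the unit sphere of the subspace and is independent of $e^{-2Z}\sim\mathrm{Beta}(j'/2,\beta)$. With $\rho_l=j'+2l$, the moments of the Beta distribution give
$$\mathbb Ee^{-sZ}=\prod_{l=0}^{\beta-1}\frac{\rho_l}{\rho_l+s}.$$
So $Z$ is a sum of independent exponential variables with rates $\rho_l$.

On $(-\infty,1/16]$, define $u(t)=\mathbb Eq(e^tv)$ and $T_\rho u(t)=\int_0^\infty\rho e^{-\rho z}u(t-z)\,dz$. The sphere average is $h=\prod_lT_{\rho_l}u$. The operators $T_\rho$ commute, do not increase the supremum norm, and map bounded functions to continuous ones. For continuous $u$, we have $(T_\rho u)'=\rho(u-T_\rho u)$. Therefore $h\in C^n$ and
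$$|h^{(n)}|\le\prod_{l<n}2\rho_l\le4^nn!\binom{j'+n-1}{n}\le2^{j'}8^nn!.$$
The Taylor remainder on $|t|\le1/16$ is at most $2^{j'-n}$. ∎

*Proof of Lemma 4.1.* Let $x=x(t,\theta)$ and $x^y=(e^{-y_l}x_l)_l$. Differentiate (1) and expand the determinant by rows, using an independent neuron $(a^s,w^s,b^s)$ for each $s\in I$. This gives
$$A^\tau_{I,J}(t)=\int\phi_\tau(y)\,\mathbb E\Big\{\prod_{s\in I}a^s_s\,\sigma'(w^s\cdot x^y+b^s)\ \det\big(\tfrac12w^s_l\cdot x^y_l\big)_{s\in I,\,l\in J}\Big\}dy,$$
where $w_l^s$ is the $l$-th block of $w^s$. When all $\|x_l\|\le e^{1/16}$, Hadamard's inequality bounds the expression in braces by $\prod_s\|a^s\|\|w^s\|$. That expression depends on each block through at most $|I|$ linear forms.

Fix all blocks but the $i$-th. Then $(A^\tau_{I,J})^2$ is a mixture, of weight at most $B^{2k}$, of functions covered by Lemma 3.1 with $j=2k$. That lemma applies because $12k\le n\le d/3$.

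Let $P(t)=\|A^\tau_{I,J}(t)\|_\theta^2$. As a function of $t_i\in[-\frac1{16},\frac1{16}]$, it is within
$$\zeta=B^{2k}2^{2k+1-n}\le2(2k)^{-k}H^{-2k}\le H^{-2k}/(4k)$$
of a polynomial of degree less than $n$. Since $0\le P\le1$, this polynomial is bounded by $2$. By Bernstein's inequality, its slope on $|t_i|\le1/32$ is at most $40n$. Changing one coordinate at a time,
$$|P(t)-P(t')|\le k(80n\lambda+2\zeta)\le H^{-2k}.$$
Taking square roots completes the proof. ∎

*Proof of Lemma 4.2.* Put $L=4K$, $\rho=\sqrt{\tau\tau'}$ and $\varphi=\phi_\tau(t_0-\cdot)$. Define a vector field $V$ as follows: $\xi\cdot V$ is the determinant with rows $\xi,(\nabla\Psi_s)_{s\in I}$, restricted to the columns $i,J$ in this order. Then $\|V\|\le1$ and $V_i=M_{I,J}$. Moreover, $\nabla\Psi_s\cdot V$ equals $0$ for $s\in I$, and equals $\pm M_s$ otherwise, where $M_s=M_{I\cup\{s\},J\cup\{i\}}$.

We have $\int\nabla\chi\cdot V=0$ for every Lipschitz $\chi$ supported in $Q$. For smooth $\Psi$ this is the cofactor identity. The general case follows by mollifying $\Psi$ and using dominated convergence.

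Let $\gamma_\rho=\gamma*\phi_\rho$ and $u=\gamma_\rho\circ\Psi$. We have
$$|\gamma_\rho-\gamma|\le\sqrt kL\rho,\qquad|\partial_s\gamma_\rho|\le L,\qquad\|\nabla\partial_s\gamma_\rho\|\le2L/\rho.$$
Taking $\chi=\varphi\cdot(t_i-u)$ gives
$$A^\tau_{I,J}(t_0)=\int\varphi V_i=-\int(t_i-u)\nabla\varphi\cdot V+\sum_{s\notin I}\pm\int h_sM_s,\qquad h_s=\varphi\cdot(\partial_s\gamma_\rho)\circ\Psi .$$
By (2), the first integral on the right is at most $2\int\|\nabla\varphi\||\Delta|+2k^{3/2}L\rho/\tau$ in absolute value.

For the remaining integrals, note that $|h_s|\le L\varphi$ and
$$\int\|\nabla h_s\|\le2kL/\tau+2L/\rho\le4kL/\rho.$$
Hence $\|h_s-h_s*\phi_{\tau'}\|_{L^1}\le4k^{3/2}L\tau'/\rho$. Since $|M_s|\le1$ and $\phi_{\tau'}$ is even,
$$\Big|\int h_sM_s\Big|\le L\int\varphi\,|M_s*\phi_{\tau'}|+4k^{3/2}L\tau'/\rho.$$
The error terms sum to at most $6k^{5/2}L\sqrt{\tau'/\tau}\le H^3\sqrt{\tau'/\tau}$. ∎

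## B The Collapse

*Proof of Theorem 2.2.* Rescale so that $\mathrm{Lip}(g)\le1$ and $\|F\|_{\mathcal B}\le B$. For $|z|\le R$,
$$\sigma(z+b)=\sigma(b-R)+\int_{-R}^R\mathbf 1[s+b>0]\,\mathbf 1[z>s]\,ds.$$
Fix $l\in[D]$. Draw a neuron from the measure $|a_l|\|w\|B^{-1}d\mu$ and, independently, $s$ uniform on $[-R,R]$. Put $u=w/\|w\|$ and $\xi=\mathrm{sgn}(a_l)\mathbf 1[s+b/\|w\|>0]$. On the remaining probability mass, put $\xi=0$ and let $u$ be any unit vector. Then, for a constant vector $z^0$,
$$F_l(x)=z^0_l+2BR\,\mathbb E\{\xi\mathbf 1[u\cdot x>s]\}.$$

Let $n_l(x)\in\{-N,\dots,N\}$ be the sum of $N$ independent copies of $\xi\mathbf 1[u\cdot x>s]$. For every $x$,
$$\mathbb E\|F(x)-z^0-2BR\,n(x)/N\|^2\le4DB^2R^2/N\le\varepsilon^2/4.$$

The map $n\mapsto\sum_l(2N+1)^{l-1}n_l$ is a bijection onto $(2N+1)^D$ consecutive integers. Let $\tilde g$ equal $g(z^0+2BRn/N)$ at the integer that encodes $n$. Interpolate linearly, and extend by constants. This takes $(2N+1)^D$ ReLUs. All values of $\tilde g$ and $f$ lie within $2BR\sqrt D$ of $g(z^0)$.

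Let $\tilde F$ be $\sum_l(2N+1)^{l-1}n_l(x)$ with each step $\mathbf 1[z>0]$ replaced by $(\sigma(z)-\sigma(z-\eta))/\eta$, where $\eta=R/(DN^2)$. For fixed $x$, the replacement changes some term with probability at most $DN\eta/(2R)=1/(2N)$. Therefore
$$\mathbb E\big(f(x)-\tilde g(\tilde F(x))\big)^2\le\frac{\varepsilon^2}4+\frac{16DB^2R^2}{2N}\le\varepsilon^2.$$
Integrate over $\nu$ and choose a realization with error at most $\varepsilon$. Its norm is at most $4BR\sqrt D\,(2N+1)^D/\eta\le B(2N+1)^{D+4}$, since $D\le N$. ∎

## C Uniform Approximation

*Proof of Lemma 5.1.* Fix a point $x^\circ$ with all block norms equal to $2$. The set $U=\{f_k\ge f_k(x)\}\cap\Omega$ is star-shaped about $0$. The set $V=\{f_k\le f_k(y)\}\cap\Omega$ is connected and contains $x^\circ$, since one may increase all block norms to $2$ and then rotate each block.

On the connected set $U\times V$ we have $|F(u)-F(v)|\ge|f(u)-f(v)|\ge\eta/3$. So $F(x)-F(y)$ has the sign of $F(0)-F(x^\circ)$, which does not depend on $x$ or $y$. ∎

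*Proof of Lemma 5.2.* Let $\Lambda=n\log n$. We may assume that $\eta\Lambda$ is smaller than a suitable absolute constant. With $\mathrm{sinc}\,z=(\sin z)/z$, define
$$W(s)=\mathrm{sinc}(\Lambda s)\prod_{l=1}^n\mathrm{sinc}(ens/l),\qquad G(s)=p\big(\tfrac1{16}\sin s\big)W(s).$$
Such products are a classical way to obtain fast decay. Both functions are entire of exponential type at most $C\Lambda$.

Let $s$ be real and $t=\frac1{16}\sin s$. Each factor with $l\le n\min(1,|s|)$ is at most $1/e$ in absolute value. Hence
$$|W(s)|\le\min\{1,1/(\Lambda|s|)\}\,e^{1-n|t|},\qquad|G(s)|\le C/(\eta\Lambda).$$
An entire function of type $\tau$ that is bounded on $\mathbb R$ satisfies $\sup|h'|\le\tau\sup|h|$ there (Boas, 1954, Chapter 11). Thus $|W'|\le C\Lambda$ and $|G''|\le C\Lambda/\eta$.

Let $s_0=\arcsin(64\eta)\le128\eta$. Then $W(-s_0)\ge1/2$, so $G(-s_0)\ge1/4$, while $G(0)=0$. Hence $G'\le-1/(512\eta)$ somewhere in $[-s_0,0]$. By the bound on $G''$, we get $G'\le-1/(1024\eta)$ on $[0,c'/\Lambda]$ for an absolute constant $0<c'\le1$. But $|G|\le5$ on $[0,\pi]$, so $c'/(1024\eta\Lambda)\le5$. ∎

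*Proof of Theorem 2.3(a).* Fixing $x_3,\dots,x_k$ at unit vectors reduces the claim to $k=2$. Rescale so that $\mathrm{Lip}(g)\le1$ and $\|F\|_{\mathcal B}\le B$. Put
$$n=\lceil C_0\log B\rceil,\qquad\eta=\frac{c_0}{n\log n},$$
where $c_0<\min(c_1,1/128)$ and $C_0$ is large in terms of $c_0$. Suppose the uniform error is at most $\eta/3$. Then $\bar F(r_1,r_2)=\mathbb E_\theta F(r_1\theta_1,r_2\theta_2)$ obeys the implication of Lemma 5.1.

*Choosing a level.* For $0\le j\le1/\eta$, let $\psi_j=\bar F(1-\eta j,1)$. The target equals $\eta j$ at these radii. The increments $\delta_j=\psi_{j+1}-\psi_j$ lie in $[\eta/3,B\eta]$. Let $l$ maximize $\delta_le^{-n|\eta l-1/2|}$. Then
$$|\eta l-\tfrac12|\le\eta+\frac{\log(3B)}n\le\frac18,\qquad\delta_j\le\delta_le^{n\eta|j-l|}\quad\text{for all }j.$$

*Crossing the kink.* For $|t|\le1/16$, define
$$Y(t)=\bar F(1-\eta(l-1),e^t),\qquad S(t)=(Y(t)-\psi_{l-1})/\delta_l.$$
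The target at these radii is $\eta(l-1)+\sigma(1-e^t)$. So $\psi_{l-2}\le Y(t)\le\psi_{l+j}$ with $j=\lceil\sigma(-t)/\eta\rceil$. Summing increments and using $n\eta\le1/5$,
$$|S(t)|\le(j+1)e^{n\eta(j+2)}\le4\big(1+\sigma(-t)/\eta\big)e^{n\sigma(-t)}.$$
Also $S(0)=0$. Since $1-e^{-4\eta}\ge3\eta$, we have $Y(-4\eta)\ge\psi_{l+1}$, and so $S(-4\eta)\ge1$.

*Passing to a polynomial.* As a function of $x_2$, the difference $F(x_1,x_2)-F(x_1,0)$ is a mixture, of weight at most $2B$, of functions covered by Lemma 3.1 with one linear form. We have $2n+4\le d$ because $B\le e^{cd}$. So $S$ is within $24B2^{-n}/\eta\le1/2$ of its Taylor polynomial of degree $n-1$. That polynomial satisfies the hypotheses of Lemma 5.2, which contradicts $c_0<c_1$. ∎

*Proof of Theorem 2.3(b).* We first represent polynomials. For coordinates $y_1,\dots,y_l$ of $x$, possibly repeated, and independent random signs $\xi_s$,
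$$y_1\cdots y_l=\frac1{l!}\mathbb E\{\xi_1\cdots\xi_l\,z^l\},\qquad z=\sum_s\xi_sy_s.$$
Here $z=w\cdot x$ with $\|w\|\le l$, and $|z|\le2l$ on $\Omega$. For $l\ge2$,
$$z^l=\int_0^{2l}l(l-1)b^{l-2}\big(\sigma(z-b)+(-1)^l\sigma(-z-b)\big)db.$$
So a monomial of degree $l$ has norm at most $l(2l)^l/l!\le C^l$.

A univariate polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ has coefficients of total size at most $C^N$, by its Chebyshev expansion. It follows that if $p_1,\dots,p_k$ are even, have degree $O(N)$, and are bounded by $C^N$ on $[-1,1]$, then
$$\|p_i(\|x_i\|)\|_{\mathcal B}\le d^{O(N)},\qquad\Big\|\prod_ip_i(\|x_i\|)\Big\|_{\mathcal B}\le d^{O(kN)}. \tag{3}$$

*One feature.* Jackson's theorem approximates a $1$-Lipschitz function on $[-2,2]$ within $C/N$ by a polynomial of degree $N$. Apply it to $\sigma(1-|r|)$ with $N=O(k/\varepsilon)$, take the even part $p$, and let $F=\sum_ip(\|x_i\|)$.

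*Two features.* Let $P(s)=\prod_{l=0}^{N-1}(s+e^{-l/\sqrt N})$. Newman (1964) proved that, for $N\ge5$,
$$R(s)=s\,\frac{P(s)-P(-s)}{P(s)+P(-s)}$$
is within $3e^{-\sqrt N}$ of $|s|$ on $[-1,1]$. Its denominator is even and is at least $2P(0)\ge e^{-N^{3/2}}$.

In the identity $\sigma(1-|r|)=\frac12|r-1|+\frac12|r+1|-|r|$, replace each $|y|$ by $3R(y/3)$. For $N=O(\log^2(k/\varepsilon))$, this gives an approximation $p/q$ with error at most $\varepsilon/k$ on $[-2,2]$. The polynomials $p,q$ are even, have degree $O(N)$, and are bounded by $C^N$ there. Also $q\ge e^{-3N^{3/2}}$. Take
$$F_2=\prod_iq(\|x_i\|),\qquad F_1=\sum_ip(\|x_i\|)\prod_{l\ne i}q(\|x_l\|),\qquad q_0=e^{-3kN^{3/2}}.$$
Let $g(z)$ be $z_1/\max(z_2,q_0)$ clipped to $[0,k]$. Then $\mathrm{Lip}(g)\le(k+1)/q_0$, and (3) gives the claimed norm. ∎

## D Gradient Flow

*Proof of Theorem 2.4(a).* We look for a solution with $F_i=\alpha\|x_i\|$ and $(w_i,b_i)=(w,b)$ for all $i$. For $r$ uniform on $[0,2]$, put
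$$p=-w\alpha,\qquad h(r)=\sigma(1-r),\qquad \mathsf e(r)=\sigma(b-pr)-h(r),\qquad\kappa=(k-1)\mathbb E\mathsf e.$$
Then $\mathcal L=k\ell$, where $\ell(p,b)=\frac12\mathbb E\mathsf e^2+\frac{k-1}2(\mathbb E\mathsf e)^2$. The function $\ell$ is $C^1$ away from $(0,0)$. With $U=\{r:b>pr\}$, its gradient is
$$\nabla\ell=\mathbb E\{(\mathsf e+\kappa)\mathbf 1_U\,(-r,1)\}.$$

*Reduced dynamics.* The residual depends only on the radii. Hence, as in Section 3 of Ren et al., every neuron moves radially, with $\dot v=2\varsigma_dw\,(\partial_p\ell)\,v$. Since $\alpha=\varsigma_d\|v\|^2$, the flow reduces to
$$\dot\alpha=4\varsigma_d\alpha w\,\partial_p\ell,\qquad\dot w=\alpha\,\partial_p\ell,\qquad\dot b=-\partial_b\ell.$$
So $\alpha=1+2\varsigma_dw^2\ge1$ and $\dot p=-(\alpha^2+4\varsigma_d\alpha w^2)\partial_p\ell$. In particular, $\dot\ell\le-\|\nabla\ell\|^2$.

*Compactness.* Since $\mathbb Eh=1/4$, the flow stays in $Z=\{\ell\le\frac12\mathrm{Var}\,h\}$. If a sequence in $Z$ tended to infinity, the length of $U$ would tend to zero while $\sigma(b-pr)$ stayed bounded in $L^2$. This would give $\liminf\ell\ge\frac12\mathbb Eh^2$, a contradiction. So $Z$ is compact and the solution exists for all time. Likewise, $U$ has positive length at every point of $Z$.

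*Critical points.* At a critical point in $Z$, the line $b+\kappa-pr$ is the least-squares fit to $h$ on $U$. Since $h$ is nonincreasing, $p\ge0$. Thus $U$ is an interval from $0$ to some $u\le2$.

- If $u\le1$, then $p=1$, $b=u$ and $b+\kappa=1$. Here $\mathsf e\le0$, so $\kappa\le0$, and therefore $b=1$.
- If $u>1$, then $\mathsf e=0$ outside $U$. So $\mathbb E\mathsf e=-\kappa\,\mathbb P(U)$, which forces $\kappa=0$. The least-squares line takes the value $(1-u)/u^2<0$ at $u$, contradicting $b-pu\ge0$.

Hence $(1,1)$ is the only critical point in $Z$.

*Rate.* Let $z=(p-1,b-1)$ be small. Then $\mathsf e=\mathbf 1_U\,z\cdot(-r,1)$, except on an interval of length $O(\|z\|)$ where both sides are $O(\|z\|)$. Therefore $\ell=\Theta_k(\|z\|^2)$ and $z\cdot\nabla\ell=2\ell+O_k(\|z\|^3)$. By compactness, $\|\nabla\ell\|^2\ge c_k\ell$ and $\ell\ge c_k\|z\|^2$ on all of $Z$. So $\|z\|$ decays exponentially, and $\sup_\Omega|f-f_k|\le3k\|z\|$. ∎

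*Proof of Theorem 2.4(b) and (c).* Let $S(T)$ be the sum of the second moments of the two layers. The energy inequality and Cauchy–Schwarz give
$$\sqrt{S(T)}\le\sqrt{S(0)}+\sqrt{T\mathcal L(0)},$$
so $S(T)\le M(1+T)$. Both $\|F\|_{\mathcal B}$ and $\mathrm{Lip}(g)$ are at most $S(T)$. Hence the norm and the condition number are at most $B_T$, and Theorem 2.1 gives (b).

For (c), apply one permutation of the hidden coordinates to $a$ and $w_2$. This leaves $f$ unchanged, maps solutions to solutions, and preserves the initial distributions. By uniqueness, $F_1=\dots=F_D$ at all times. With $u=(1,\dots,1)/\sqrt D$, we then have $f=g\big((u\cdot F)\,u\big)$. This is a network with bottleneck $1$ and norm at most $B_T$, so Theorems 2.1 and 2.3(a) apply. ∎

**Remark.** For gradient descent with each neuron's gradient clipped at $R$, no existence or uniqueness assumption is needed. The symmetry persists by induction on the steps. After total step size $T$, the norm is at most $(\sqrt{S(0)}+2RT)^4$, and the same arguments apply with this bound in place of $B_T$.
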